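# A NECESSARY AND SUFFICIENT CONDITION FOR ROBUST TRACKING OF TIME-VARYING REGRESSION

Claude

*Autonomous unpublished manuscript*

## Summary

Observations follow the model $Y_n=F(c^1_n,\dots,c^r_n;X_n)+Z_n+U_n$. The sequences $c^i$ are unknown members of a known but arbitrary class of trends in a compact metric space. The number $r$, the function $F$ (continuous in the trends, with an integrable envelope), and the laws of the i.i.d. design and of the i.i.d. zero-mean noise are unknown. The disturbance $U_n$ has vanishing relative size and may depend on the noise.

We determine the classes for which the current regression function can be estimated consistently, uniformly over trends and disturbances. The answer depends only on an index $\Lambda_n(r,\delta)$. It counts those past returns of $r$ trends to within $\delta$ of their present values which cannot be hidden by choosing the trends at random. Convergence in probability is attainable if and only if $\Lambda_n(r,\delta)\to\infty$ for all $r,\delta$. Complete convergence is attainable if and only if $\sum_n\exp(-\varepsilon\Lambda_n(r,\delta))<\infty$ for all $r,\delta,\varepsilon$. Both conditions are necessary already for normal noise.

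*Key words and phrases:* Time-varying regression, tracking, method of analogues, spread measure, median of means.

## 1. Introduction

Suppose that pairs $(X_n,Y_n)$ are observed, where

$$Y_n=R_n(X_n)+Z_n+U_n,\qquad n=1,2,\dots \tag{1}$$

The $X_n$'s are i.i.d. in $\mathbb R^p$ with law $\mu$. The $Z_n$'s are i.i.d., independent of the $X_n$'s, and have mean zero. The term $U_n$ is a small disturbance, such as a rounding or modelling error. The regression function is driven by finitely many unobserved trends,

$$R_n(x)=F(c^1_n,\dots,c^r_n;x),\qquad c^1,\dots,c^r\in\mathcal C, \tag{2}$$

and only the class $\mathcal C$ is known. We ask for which $\mathcal C$ the value $R_n(x)$ can be recovered from the first $n$ observations.

Greblicki, Rutkowska and Rutkowski [11], using the ideas of Dupač [6], tracked a regression of the form $c_nR(x)$ plus a vanishing remainder, where the gain $c_n$ varies slowly. Smallness of the recent change is also what is exploited by Rutkowski [20], Vogt [22], Mazzetto and Upfal [16] and Brock and Nagler [3]. It is not necessary, since Goldenshluger and Nemirovski [10] recover rapidly oscillating signals that obey an unknown differential inequality. General sets of target sequences were considered by Bartlett, Ben-David and Kulkarni [2], whose bounds concern the error averaged over time. Donoho [5] treats linear functionals over convex classes, and Lev, Peled and Peres [12] study the recovery of a signal from an infinite record. We know of no criterion for the error at the current time that applies to an arbitrary class of trends.

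Such a criterion is given here. It assumes no convexity, smoothness, dynamical law or entropy bound. What matters is the arrangement of the past times at which the trends were near their present values, the *analogues* in the terminology of Lorenz [14]. If a random choice of trends can scatter all but boundedly many analogues, then every estimate fails. Otherwise a weighted median of means succeeds.

The scope of the result is as follows. The trends have compact range, so the unbounded gains admitted in [11] are not covered. Necessity refers to estimates which must work for all $r$ and $F$ and tolerate the disturbance. The estimate is defined by a linear program of exponential size, and no computational efficiency is claimed.

Section 2 contains the definitions and the estimate. The criteria are Theorems 1 and 2, in Sections 3 and 4. In Section 5 they are compared with a plain count of analogues. For the model without disturbances this gives a necessary and a sufficient condition that differ by a factor of order $\log\log n$ in the number of trends. Section 6 is devoted to examples.

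## 2. Preliminaries and assumptions

Let $(\Omega,\rho)$ be a compact metric space and $\mathcal C$ any nonempty set of sequences in $\Omega$. We give $\Omega^r$ the maximum metric, also denoted by $\rho$. For $\mathbf c\in\mathcal C^r$ we write $\mathbf c_n=(c_n^1,\dots,c_n^r)$. Put $[n]=\{1,\dots,n\}$.

The function $F(u;x)$ is continuous in $u\in\Omega^r$ and Borel in $x$, and

$$H(x)=1+\sup_u|F(u;x)|\quad\text{satisfies}\quad\int H\,d\mu<\infty. \tag{3}$$

The disturbances are any random variables such that

$$|U_n|\le\eta_n\,(H(X_n)+|Z_n|), \tag{4}$$

where $\{\eta_n\}$ is a numerical sequence tending to zero. No independence is required of them. The model of [11] with bounded gain is obtained for $F(u;x)=uR(x)$ and $U_n=(t_n(X_n)-c_n)R(X_n)$.

By a *model* we mean a choice of $r$, $F$, $\mu$, the law of $Z_1$ and $\{\eta_n\}$. Let $B_j$ be the closed ball with centre $x$ and radius $1/j$. The point $x$ is *regular* for the model if $\liminf_j j^p\mu(B_j)>0$ and

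$$o_j=\frac1{\mu(B_j)}\int_{B_j}\sup_u|F(u;y)-F(u;x)|\,\mu(dy)\to0. \tag{5}$$

An estimate $\hat R_n(x)$ is a Borel function of $x$ and the first $n$ observations. It may depend on $\mathcal C$ but not on the model. Put

$$e_n(\varepsilon,x)=\sup P\{|\hat R_n(x)-R_n(x)|>\varepsilon\}, \tag{6}$$

where the supremum is over $\mathbf c\in\mathcal C^r$ and all disturbances obeying (4). The class $\mathcal C$ is *trackable* if some estimate has $e_n(\varepsilon,x)\to0$ for every model, every regular $x$ and every $\varepsilon>0$. It is *completely trackable* if the same holds with $\sum_ne_n(\varepsilon,x)<\infty$.

For $\delta>0$ let $\mathcal A_n(r,\delta)$ be the family of *analogue sets*

$$\{k\in[n]:\rho(\mathbf c_k,\mathbf c_n)\le\delta\},\qquad\mathbf c\in\mathcal C^r. \tag{7}$$

Each of them contains $n$. The family increases with $r$, and an intersection of $t$ of its members belongs to $\mathcal A_n(rt,\delta)$.

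A random finite set $D$ is *$\kappa$-spread* if $P\{T\subset D\}\le\kappa^{|T|}$ for every set $T$. It is *$\kappa$-spread off $S$* if $D\setminus S$ is $\kappa$-spread. The intersection of $t$ independent copies of such a set is $\kappa^t$-spread off $S$. Define

$$\Lambda_n(r,\delta)=\min\{|S|:\text{ some random member of }\mathcal A_n(r,\delta)\text{ is }\tfrac12\text{-spread off }S\}. \tag{8}$$

Let $L_n(r,\delta)$ be the least size of a member of $\mathcal A_n(r,\delta)$. Taking a nonrandom member in (8), we see that $\Lambda_n\le L_n\le n$.

We now construct the estimate. For an integer $j\ge1$ put

$$\varepsilon_j=j^{-p-1},\qquad\kappa_j=\exp(-\varepsilon_j^2/2j^2),$$

and let $t_j$ be the least integer with $\kappa_j^{t_j}\le1/4$. Assign weights $w(S)\ge0$ to the nonempty subsets of $[n]$ so as to minimize $\sum_Sw(S)\kappa_j^{|S|}$ subject to

$$\sum_{S\subset D}w(S)\ge1\qquad\text{for all }D\in\mathcal A_n(2j,1/j). \tag{9}$$

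Denote the minimum by $\alpha_{nj}$. Let $\tau_j(y)=\max(-j,\min(y,j))$ and $V_k=1_{B_j}(X_k)\tau_j(Y_k)$, and write $\bar V_S$ for the mean of $V_k$ over $k\in S$. Set

$$\hat h_{nj}(x)=\min_{A\in\mathcal A_n(j,1/j)}\ \inf\Big\{\theta:\sum_{S\subset A,\ \bar V_S>\theta}w(S)<\tfrac12\Big\}, \tag{10}$$

$$\hat f_{nj}(x)=n^{-1}\sum_{k=1}^n1_{B_j}(X_k),\qquad\hat R_{nj}(x)=\hat h_{nj}(x)/\hat f_{nj}(x), \tag{11}$$

with $0/0=0$. The index $j$ will be allowed to grow slowly with $n$. Statistic (10) is a relative of the median of means of Nemirovsky and Yudin [18], with overlapping weighted blocks.

Three known results are needed.

**LEMMA A** (see Devroye [4]). *If $g$ is $\mu$-integrable, then for $\mu$-almost every $x$ one has $\mu(B_j)^{-1}\int_{B_j}g\,d\mu\to g(x)$ and $\liminf_j j^p\mu(B_j)>0$.*

Apply this to $g(y)=\sup_u|F(u;y)-f(u)|$, with $f$ running over a countable dense subset of $C(\Omega^r)$. It follows that in every model $\mu$-almost all points are regular.

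**LEMMA B** (Alweiss, Lovett, Wu and Zhang [1]; in this form see [8], [17]). *There is an absolute constant $K_1\ge1$ with the following property. If $n\ge3$ and a random set $D\subset[n]$ is $(K_1\log n)^{-1}$-spread, then a uniformly distributed subset of $[n]$ contains a possible value of $D$ with probability greater than $1/2$.*

**LEMMA C** (see Maynard [15]). *Given $m$ and $d$, there is $K_2$ with the following property. If $f_1,\dots,f_m$ are real polynomials of degree at most $d$ vanishing at zero, and $0<\varepsilon\le1/2$, then for some integer $1\le q\le\varepsilon^{-K_2}$ every $f_i(q)$ is within $\varepsilon$ of an integer.*

Lemma B is used only in Section 5, and Lemma C only in Section 6.

## 3. Convergence in probability

The first two lemmas give sufficiency. The duality in Lemma 1 is due to Talagrand [21], and the extraction of a spread part by maximization is the device used in [1].

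**LEMMA 1.** *For all $n$ and $j$,*

$$\alpha_{nj}\le\kappa_j^{\Lambda_n(2jt_j,\,1/j)/2}.$$

**PROOF.** Write $\kappa=\kappa_j$. By linear programming duality there is a measure $\nu$ on $\mathcal A_n(2j,1/j)$, of total mass $\alpha_{nj}>0$, such that

$$\nu\{D\supset S\}\le\kappa^{|S|} \tag{12}$$

for all nonempty $S$. Taking $S=\{n\}$ gives $\alpha_{nj}\le1$, so (12) holds for the empty set as well.

Choose $S\subset[n]$ maximizing $\nu\{D\supset S\}\kappa^{-|S|/2}$. Comparison with the empty set and (12) yield

$$\alpha_{nj}\le\nu\{D\supset S\}\kappa^{-|S|/2}\le\kappa^{|S|/2}.$$

For $T$ disjoint from $S$, maximality gives $\nu\{D\supset S\cup T\}\le\kappa^{|T|/2}\nu\{D\supset S\}$. Thus $\nu$ conditioned on $\{D\supset S\}$ is $\kappa^{1/2}$-spread off $S$. The intersection of $t_j$ independent sets with this law belongs to $\mathcal A_n(2jt_j,1/j)$ and is $\frac12$-spread off $S$. Hence $|S|\ge\Lambda_n(2jt_j,1/j)$. ∎

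**LEMMA 2.** *For every model, regular point $x$ and $\varepsilon>0$ there is $j_0$ such that, for all $j\ge j_0$, all $n$, all trends and all disturbances obeying (4),*

$$P\{|\hat R_{nj}(x)-R_n(x)|>\varepsilon\}\le\beta_{nj}:=6\,\kappa_j^{\Lambda_n(2jt_j,\,1/j)/2-j}. \tag{13}$$

**PROOF.** Let $j\ge r$, and let $A^*\in\mathcal A_n(j,1/j)$ be the analogue set of the true trends. Put $\theta^*=\mu(B_j)R_n(x)$ and

$$V_k^\pm=1_{B_j}(X_k)\,\tau_j\big(R_k(X_k)+Z_k\pm\eta_k(H(X_k)+|Z_k|)\big).$$

For each sign these variables are independent and lie in $[-j,j]$. Moreover $V_k^-\le V_k\le V_k^+$.

Compare $V_k^\pm$ with $1_{B_j}(X_k)\tau_j(R_n(x)+Z_k)$. Since $\tau_j$ is 1-Lipschitz and $EZ_k=0$, for $k\in A^*$ we obtain

$$|EV_k^\pm-\theta^*|\le\mu(B_j)\big[o_j+\omega_j+E(|Z_1|+H(x)-j)_++K_3\eta_k\big].$$

Here $\omega_j$ is the modulus of continuity of $F(\cdot\,;x)$ at distance $1/j$, and $K_3=\sup_jo_j+H(x)+E|Z_1|$.

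As $\eta_k\to0$, the supremum of the averages of $\eta_k$ over sets of at least $j$ indices tends to zero with $j$. Hence there are numbers $b_j\to0$, independent of $n$ and of the trends, such that

$$|E\bar V_S^\pm-\theta^*|\le\mu(B_j)b_j\qquad\text{for }S\subset A^*,\ |S|\ge j.$$

Put $b=\mu(B_j)b_j+\varepsilon_j$, and call a nonempty $S\subset A^*$ *bad* if $|\bar V_S-\theta^*|>b$. If $|S|\ge j$, Hoeffding's inequality shows that $S$ is bad with probability at most $2\kappa_j^{|S|}$. For every $S$ this probability is therefore at most $2\kappa_j^{|S|-j}$. By Markov's inequality,

$$P\Big\{\sum_{S\text{ bad}}w(S)\ge\tfrac12\Big\}\le4\kappa_j^{-j}\alpha_{nj}. \tag{14}$$

Suppose that the bad sets have total weight less than $1/2$. Taking $A=A^*$ in (10) gives $\hat h_{nj}\le\theta^*+b$. For any $A$ in (10), the subsets of $A\cap A^*$ have total weight at least 1 by (9). Those which are not bad have weight greater than $1/2$ and satisfy $\bar V_S\ge\theta^*-b$. So the infimum in (10) is at least $\theta^*-b$ for every $A$, and we conclude that $|\hat h_{nj}-\theta^*|\le b$.

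Furthermore, $|\hat f_{nj}-\mu(B_j)|\le\varepsilon_j$ outside an event of probability at most $2\exp(-2n\varepsilon_j^2)\le2\kappa_j^n$. By Lemma 1 and $\Lambda_n\le n$, this event and the one in (14) together have probability at most $\beta_{nj}$.

Regularity implies $\varepsilon_j/\mu(B_j)\to0$. Thus for large $j$, outside the two events, $\hat f_{nj}\ge\mu(B_j)/2$ and

$$|\hat R_{nj}(x)-R_n(x)|\le2b_j+2H(x)\varepsilon_j/\mu(B_j).$$

The right-hand side tends to zero as $j\to\infty$. ∎

Necessity rests on the next lemma. It says that changing a product law on a spread set of coordinates can be compensated by moving every coordinate slightly, whatever the dimension. Signed kernels with restricted support were brought into the study of spread measures by Li [13] and adapted by Fang and Wang [7]. The use of Cauchy's inequality on the support follows the proof presented by Park and Talagrand [19]. Those works concern monotone families in the discrete cube. Here the set is arbitrary, and the cost of the signed kernel is offset by a spectral gap in all coordinates.

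Let $\pi_s$, $0\le s\le1$, be strictly positive probability vectors on $\mathbb Z$. Write

$$\pi=\pi_0,\qquad g_i=\min(\pi(i),\pi(i+1)),\qquad\phi_s(i)=\sum_{l\le i}(\pi(l)-\pi_s(l)).$$

For $a\in[0,1]^n$ let $P_a$ be the product of $\pi_{a_1},\dots,\pi_{a_n}$. For $G\subset\mathbb Z^n$ let $G^+$ be the set of points within distance 2 of $G$ in the maximum norm.

**LEMMA 3.** *Suppose that, for some $\lambda<1$ and $K\ge1$,*

$$\pi(-1-i)=\pi(i),\qquad\pi(i+1)\le\lambda\pi(i)\qquad(i\ge0), \tag{15}$$

$$\pi_s(i)\ge\pi(i)/K,\qquad|\phi_s(i)|\le Kg_i\qquad(i\in\mathbb Z,\ 0\le s\le1). \tag{16}$$

*Then there is $\kappa>0$, depending only on $\lambda$ and $K$, with the following property. If a random vector $a\in[0,1]^n$ takes finitely many values and $D=\{k:a_k\ne0\}$ is $\kappa$-spread, then*

$$E\,P_a(G^+)\ge P_0(G)\qquad\text{for every }G\subset\mathbb Z^n. \tag{17}$$

**PROOF.** Let $\mathcal H_s$ be the Hilbert space of real sequences $m$ with norm $\|m\|_s^2=\sum_im(i)^2/\pi_s(i)$. The vector $\pi_s$ has norm one, and its orthogonal complement consists of the sequences with sum zero. For $m\in\mathcal H_0$ write $\psi_i=m(i)/\pi(i)$, and define

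$$(Qm)(i)=m(i)+\tfrac14\big[g_i(\psi_{i+1}-\psi_i)-g_{i-1}(\psi_i-\psi_{i-1})\big],$$

$$(T_sm)(i)=m(i)-\phi_s(i)\psi_i+\phi_s(i-1)\psi_{i-1}.$$

Both operators preserve the sum of a sequence and enlarge its support by at most one step. Also $Q\pi=\pi$, $T_s\pi=\pi_s$, and $T_0$ is the identity. By (16),

$$\|T_sm\|_s^2\le K_4\|m\|_0^2,\qquad K_4=K(1+2K)^2. \tag{18}$$

The operator $Q$ is self-adjoint on $\mathcal H_0$, and

$$\langle Qm,m\rangle_0=\|m\|_0^2-\tfrac14\mathcal E,\qquad\mathcal E=\sum_ig_i(\psi_{i+1}-\psi_i)^2\le4\|m\|_0^2.$$

For $i>0$, (15) gives

$$\pi(i)^{1/2}|\psi_i-\psi_0|\le\sum_{l=0}^{i-1}\lambda^{(i-1-l)/2}\,g_l^{1/2}|\psi_{l+1}-\psi_l|.$$

For $i<0$ the same holds with the sum over $i\le l\le-1$ and the factor $\lambda^{(l-i)/2}$. Young's convolution inequality on the two half-lines yields

$$\sum_i\pi(i)(\psi_i-\psi_0)^2\le(1-\lambda^{1/2})^{-2}\mathcal E.$$

If $m$ has sum zero, the left-hand side is at least $\|m\|_0^2$. So on such sequences $0\le Q\le1-\gamma$, where $\gamma=(1-\lambda^{1/2})^2/4$.

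Consequently $M_s=T_sQ$ maps $\pi$ to $\pi_s$, and maps the orthogonal complement of $\pi$ into that of $\pi_s$. On the complement its squared norm is at most $(1-\gamma)^2K_4$, and at most $(1-\gamma)^2$ when $s=0$.

Assume $P_0(G)>0$, and let $m$ now denote the probability vector $P_0(\cdot\mid G)$ on $\mathbb Z^n$. In $\mathcal H_0^{\otimes n}$ its squared norm is $1/P_0(G)$. Decompose it orthogonally as $m=\sum_{S\subset[n]}m_S$, where $m_S$ lies in the tensor product having the complement of $\pi$ in the coordinates of $S$ and the span of $\pi$ in the others. The operator $M_a=M_{a_1}\otimes\dots\otimes M_{a_n}$ sends these components to orthogonal vectors of $\mathcal H_{a_1}\otimes\dots\otimes\mathcal H_{a_n}$. Hence

$$\|M_am\|_a^2\le\sum_S(1-\gamma)^{2|S|}K_4^{|S\cap D|}\|m_S\|_0^2.$$

Take $\kappa=\gamma/K_4$. Since $D$ is $\kappa$-spread,

$$EK_4^{|S\cap D|}=\sum_{T\subset S}(K_4-1)^{|T|}P\{T\subset D\}\le(1+\gamma)^{|S|}.$$

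It follows that

$$E\|M_am\|_a^2\le1/P_0(G). \tag{19}$$

The array $M_am$ has sum one and vanishes outside $G^+$. Cauchy's inequality therefore gives $1\le P_a(G^+)\|M_am\|_a^2$. Now (17) follows from (19) and Jensen's inequality. ∎

**LEMMA 4.** *Let the noise be standard normal. Fix $\mu$ and $x$, and suppose that for $F=0$ an estimate satisfies $e_n(\varepsilon,x)\to0$ for all $\varepsilon>0$ and all $\{\eta_n\}$. Then, given $r$, $\delta$ and $0<\varepsilon\le1$, there are finitely many models, with $\eta_n\equiv0$ and $F$ independent of $x$, such that*

$$\max e_n(\varepsilon/3,x)\ge\tfrac14\exp(-\varepsilon^2\Lambda_n(r,\delta)) \tag{20}$$

*for all large $n$, the maximum being taken over these models.*

**PROOF.** *Step 1: a fixed tolerance.* There are $\eta\in(0,1]$ and $n_0$ such that, for $F=0$ and $n\ge n_0$,

$$P\{\hat R_n(x)>\varepsilon/2\}\le\tfrac12\quad\text{whenever }|U_k|\le3\eta(1+|Z_k|)\text{ for all }k\le n. \tag{21}$$

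Otherwise there would be $n_1<n_2<\cdots$ such that (21) fails at $n_j$ with $\eta=1/j$. The offending disturbances, set to zero after $n_j$, all obey (4) with $\eta_k=3/j$ for $n_{j-1}<k\le n_j$. This contradicts the hypothesis.

*Step 2: discretization.* Divide the line into the cells $[i\eta,(i+1)\eta)$, $i\in\mathbb Z$, and divide $\mathbb R^n$ into the corresponding cubes. Put $M=4+1/\eta$ and

$$\chi(z)=\min\big(1,\tfrac12(M+2-|z|)_+\big).$$

Let $\pi_s$ be the law of the index of the cell containing $Z_1+s\chi(Z_1)$. Condition (15) holds with $\lambda=\exp(-\eta^2/2)$.

The map $z\mapsto z+s\chi(z)$ has slopes in $[1/2,3/2]$ and is the identity outside $[-M-2,M+2]$. So the density of $Z_1+s\chi(Z_1)$ is at least a fixed multiple of the normal density, and $\phi_s$ vanishes outside a fixed finite set. Thus (16) holds too. Take $\kappa$ from Lemma 3, and an integer $t$ with $2^{-t}\le\kappa$. Neither depends on $n$.

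For $i\in\mathbb Z^n$ let $\Pi_i$ be the bounded box of all $y$ such that

$$|y_k-z_k|\le3\eta(1+|z_k|)\quad\text{for all }k\text{ and all }z\text{ in cube }i.$$

Given $X_1,\dots,X_n$, let $W$ be the set of response vectors for which $\hat R_n(x)>\varepsilon/2$. Let $G$ be the set of those $i$ for which $W\cap\Pi_i$ has Lebesgue measure zero.

When $Z=(Z_1,\dots,Z_n)$ falls into a cube $i\notin G$, move it to a uniformly distributed point of $W\cap\Pi_i$, and otherwise leave it unchanged. This disturbance is of the kind allowed in (21). Hence, with $E_X$ denoting expectation over the design,

$$E_XP_0(G)\ge\tfrac12\qquad(n\ge n_0). \tag{22}$$

Now let $a\in[0,1]^n$ and $\tilde Y_k=Z_k+a_k\chi(Z_k)$. Suppose that the cube of $\tilde Y$ belongs to $G^+$. Then there is $i\in G$ such that $|\tilde Y_k-z_k|\le3\eta$ for all $k$ and all $z$ in cube $i$. The difference between $a_k+Z_k$ and $\tilde Y_k$ is at most 1, and it vanishes unless $|Z_k|>M$. In the latter case $|z_k|\ge M-4=1/\eta$. Therefore $a+Z\in\Pi_i$. Since $a+Z$ has a density, we conclude that

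$$P\{a+Z\notin W\mid X_1,\dots,X_n\}\ge P_a(G^+). \tag{23}$$

*Step 3: the alternatives.* Choose a finite $\delta/4$-net in $\Omega^{rt}$. For each of its points $v$ take a continuous $F_v:\Omega^{rt}\to[0,\varepsilon]$ which equals $\varepsilon$ within distance $\delta/4$ of $v$ and vanishes at distances of $\delta/2$ or more. These functions define the finitely many models.

Let $S$ attain the minimum in (8). Represent each value of the random analogue set by an $r$-tuple of trends, and join $t$ independent copies. We obtain a random $\mathbf c\in\mathcal C^{rt}$ with finitely many values, whose analogue set is $\kappa$-spread off $S$. It is taken independent of the design and the noise.

Choose $v$ within $\delta/4$ of $\mathbf c_n$ and put $a_k=F_v(\mathbf c_k)$. Then $a_n=\varepsilon$, and $a$ vanishes outside the analogue set. Let $a'$ be obtained from $a$ by setting the coordinates in $S$ to zero. The support of $a'$ is $\kappa$-spread. By (17), (22) and (23), some value of $\mathbf c$ satisfies

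$$P\{a'+Z\notin W\}\ge\tfrac12. \tag{24}$$

The likelihood ratio of $a'+Z$ with respect to $a+Z$ has second moment $\exp(\sum_{k\in S}a_k^2)\le\exp(\varepsilon^2|S|)$. By Cauchy's inequality,

$$P\{a+Z\notin W\}\ge\tfrac14\exp(-\varepsilon^2|S|).$$

The vector $a+Z$ is the undisturbed response under $F_v$ and $\mathbf c$. On the last event $\hat R_n(x)\le\varepsilon/2$, whereas $R_n(x)=\varepsilon$. This proves (20). ∎

Lemmas 2 and 4 together give the principal result.

**THEOREM 1.** *The class $\mathcal C$ is trackable if and only if*

$$\Lambda_n(r,\delta)\to\infty\qquad\text{for all }r\ge1,\ \delta>0. \tag{25}$$

*Under (25) it is tracked by $\hat R_{n,j(n)}$, for a sequence $j(n)\to\infty$ depending only on $\mathcal C$ and $p$. Condition (25) remains necessary if $\mu$ is known, the noise is known to be standard normal, and $F$ does not depend on $x$.*

**PROOF.** Under (25), $\beta_{nj}\to0$ for each fixed $j$. Choose $n_1<n_2<\cdots$ with $\beta_{nj}\le1/j$ for $n\ge n_j$. Put $j(n)=j$ for $n_j\le n<n_{j+1}$, and $j(n)=1$ before $n_1$. Lemma 2 gives $e_n(\varepsilon,x)\le1/j(n)$ for large $n$.

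Conversely, fix $\mu$ and a point $x$ with $\liminf_jj^p\mu(B_j)>0$. This point is regular for every $F$ independent of $x$. If $\mathcal C$ is trackable, the left-hand side of (20) tends to zero, which forces (25). ∎

**Remark.** For noise with density $e^{-|z|}/2$, the disturbances $|U_n|\le\eta_n$ already make (25) necessary. In Step 2 take $\chi\equiv1$ and replace $3\eta(1+|z_k|)$ by $3\eta$. Then (15) and (16) hold with $\lambda=e^{-\eta}$ and $K=e^2/\eta$. In Step 3 the likelihood ratio is at most $e^{\varepsilon|S|}$.

## 4. Almost sure convergence

Both (13) and (20) are exponential in the index (8), which thus plays the part of a sample size. The same lemmas therefore settle complete convergence.

**THEOREM 2.** *The class $\mathcal C$ is completely trackable if and only if*

$$\sum_{n=1}^\infty\exp(-\varepsilon\Lambda_n(r,\delta))<\infty\qquad\text{for all }r\ge1,\ \delta>0,\ \varepsilon>0. \tag{26}$$

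*Necessity holds under the same restrictions as in Theorem 1. Under (26) there is a sequence $j(n)$ such that, for every model, all trends and all disturbances obeying (4),*

$$\hat R_{n,j(n)}(x)-R_n(x)\to0$$

*with probability one at every regular point, and hence at $\mu$-almost every $x$.*

**PROOF.** Under (26), $\sum_n\beta_{nj}<\infty$ for each $j$. Choose $n_1<n_2<\cdots$ with $\sum_{n\ge n_j}\beta_{nj}\le2^{-j}$, and define $j(n)$ as before. Then $\sum_n\beta_{n,j(n)}<\infty$. Lemma 2 gives complete trackability, and the Borel–Cantelli lemma gives the last assertion.

Conversely, under complete trackability the left-hand side of (20) is summable, being the maximum of finitely many summable sequences. Since $\varepsilon\in(0,1]$ is arbitrary there, (26) follows. ∎

Necessity is asserted for complete convergence only, and not for almost sure convergence along each individual trend.

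## 5. The growth of $\Lambda_n$

The number $L_n$ is simpler than $\Lambda_n$. It only asks how often $r$ trends have been simultaneously near their present values. For orbits of a dynamical system, simultaneous recurrence of all finite tuples is the weak rigidity of Glasner and Maon [9]. We show that the two indices are close for every class.

**THEOREM 3.** *There is an absolute constant $K_5$ such that, with $m_n=\lceil K_5\log\log n\rceil$,*

$$L_n(rm_n,\delta)\le\Lambda_n(r,\delta)\le L_n(r,\delta) \tag{27}$$

*for every class $\mathcal C$ and all $n\ge3$, $r\ge1$, $\delta>0$.*

**PROOF.** The upper bound was noted in Section 2. Let a random $A\in\mathcal A_n(r,\delta)$ be $\frac12$-spread off $S$, where $|S|=\Lambda_n(r,\delta)$. Let $D$ be the intersection of $t=\lceil\log_2(K_1\log n)\rceil$ independent copies of $A$.

Lemma B applies to $D\setminus S$. Hence there is a subset of $[n]$ such that both it and its complement contain a possible value of $D\setminus S$. The two corresponding values of $D$ intersect inside $S$, so $L_n(2tr,\delta)\le|S|$. It remains to note that $L_n$ is nonincreasing in $r$ and that $2t\le m_n$ for a suitable $K_5$. ∎

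This bounds the extent to which our criteria can depend on the presence of the disturbance.

**THEOREM 4.** *Consider only the models with $\eta_n\equiv0$. For trackability it is necessary that $L_n(r,\delta)\to\infty$ for all $r,\delta$, and sufficient that $L_n(rm_n,\delta)\to\infty$ for all $r,\delta$. For complete trackability, (26) is necessary with $\Lambda_n(r,\delta)$ replaced by $L_n(r,\delta)$, and sufficient with it replaced by $L_n(rm_n,\delta)$.*

**PROOF.** Sufficiency follows from (27) and Theorems 1 and 2.

For necessity repeat Step 3 of the proof of Lemma 4 with $t=1$, taking a nonrandom $\mathbf c$ whose analogue set $S$ has size $L_n(r,\delta)$. Then $a'=0$, so (24) holds for large $n$ by consistency in the undisturbed model $F=0$. We obtain (20) with $L_n$ in place of $\Lambda_n$, and conclude as before. ∎

We do not determine the exact criterion for the undisturbed model.

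## 6. Examples

*Slowly varying trends*

Let $\Omega=[0,1]$, and let $\mathcal C$ be defined by $|c_{k+1}-c_k|\le\Delta_k$, where $\{\Delta_k\}$ is positive and nonincreasing. For $\delta<1$,

$$\min\big(n/2,\ \delta/\Delta_{\lceil n/2\rceil}\big)\le\Lambda_n(r,\delta)\le1+\delta/\Delta_n.$$

The lower bound counts recent times that belong to every analogue set, all of which must lie in $S$. The upper bound comes from the trend $c_k=(1-(n-k)_+\Delta_n)_+$.

So $\mathcal C$ is trackable exactly when $\Delta_n\to0$. By monotonicity, $\sum_n\exp(-\varepsilon/\Delta_n)$ converges for all $\varepsilon>0$ exactly when $\Delta_n\log n\to0$. This is therefore the condition for complete trackability.

*Rapid oscillations*

Let $\Omega=\mathbb R/\mathbb Z$. Fix $d\ge1$, $0<a\le1$ and $K_6$. Let $\mathcal C$ consist of the sequences $\varphi_n$ modulo 1 for which the difference of order $d+1$ of $\varphi_n$ is at most $K_6n^{-a}$ in absolute value. All polynomials of degree at most $d$ are included, with arbitrary coefficients.

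Put $b=a/(2d+2)$. By Newton's formula, uniformly for $0\le l\le n^b$,

$$\varphi_{n-l}-\varphi_n=\sum_{i=1}^d\theta_il^i+O(n^{-a/2}),$$

with coefficients depending on $n$ and on the trend. Given $r$ trends and $\delta\le1$, apply Lemma C to the $rd$ monomials $\theta_iq^i$, with $\varepsilon=\delta/(2dN^d)$ and $N=\lfloor n^{b'}\rfloor$. If $b'>0$ is small enough, then $Nq\le n^b$ for large $n$, and the times $n-q,\dots,n-Nq$ are analogues.

Every analogue set thus contains one of at most $n$ fixed sets of size $N$. If a random analogue set is $\frac12$-spread off $S$, the union bound gives $1\le n2^{|S|-N}$. Hence

$$\Lambda_n(r,\delta)\ge N-\log_2n,$$

and $\mathcal C$ is completely trackable.

No average $\sum_kw_{nk}Y_k$ with nonrandom weights tracks this class. With normal noise it would need $\sum_kw_{nk}^2\to0$, and also $\sum_kw_{nk}\cos((n-k)\theta)\to1$ uniformly in $\theta$. Integration over $\theta$ gives $w_{nn}\to1$, a contradiction.

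*Square waves*

Let $\theta$ be a known irrational number. Let $c_n=1$ if the fractional part of $n\theta+\varphi$ is less than $1/2$, and $c_n=0$ otherwise, the phase $\varphi$ being unknown. For small $\varepsilon>0$ the two trends with $\varphi=-n\theta\pm\varepsilon$ agree before time $n$ and differ at time $n$. Thus $L_n(2,1/2)=1$ for all $n$.

By Theorem 4 this one-parameter class is not trackable, even without disturbances. So small entropy does not ensure tracking at the current time.

*Many analogues, almost all hidden*

We finally show that $\Lambda_n$ cannot be replaced by $L_n$ in Theorem 1.

For every $j$ and $0<\kappa<1$ there is a $\kappa$-spread random set any $j$ values of which have a common point. For $j=2$ examples of this kind appear in [1], and we iterate the construction. For $j=1$ take a uniformly distributed singleton among $\lceil1/\kappa\rceil$ points. Given a $\kappa/2$-spread example for $j$ on $m$ points, take $N\ge(2/\kappa)^m$ disjoint copies of its ground set. Include one copy, chosen at random, in full, and use independent samples in the others. The resulting set $D$ satisfies

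$$P\{T\subset D\}\le(\kappa/2)^{|T|}\big(1+|T|(2/\kappa)^m/N\big)\le\kappa^{|T|}.$$

Any $j+1$ of its values meet inside the copy that is full in the first of them.

Now divide time into consecutive stages $j=1,2,\dots$. For stage $j$ take the above set with $\kappa=4^{-j}$. The stage consists of one interval of length $2j$ for each point of the ground set, followed by $j+1$ further times, the first of which is called $n_j$.

To each value of $D$ attach a trend that vanishes outside stage $j$. On the intervals corresponding to points of $D$ it runs through $1/j,2/j,\dots,1,\dots,1/j,0$, and on the other intervals it is zero. At $n_j$ it jumps to 1, and then it returns to zero in steps of $1/j$. Let $\mathcal C$ consist of all these trends.

At time $n_j$, with $\delta=1/2$, every analogue other than $n_j$ lies in an interval belonging to $D$. A set $T$ of such times meets at least $|T|/2j$ intervals, so it consists of analogues with probability at most $2^{-|T|}$. Hence $\Lambda_{n_j}(1,1/2)=1$, and $\mathcal C$ is not trackable.

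On the other hand, let $\delta\le1$, and let $n$ belong to a stage $j>r$. If $n<n_j$, no trend has moved by more than $1/(j-1)$ in any of the last $j-1$ steps, so there are at least $\delta(j-1)$ analogues. If $n\ge n_j$, those of the $r$ trends that belong to stage $j$ share an interval, and the others vanish throughout the stage. The present value of the $r$-tuple was therefore already taken in this stage before $n_j$, and the same bound follows. Thus $L_n(r,\delta)\to\infty$ for all $r$ and $\delta$.
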